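# Recording versus Branching: The Memory Cost of Second-Order Consistencies

Claude

*Autonomous unpublished manuscript*

## Abstract

On a sparse constraint network with $N$ values, path consistency and dual consistency may record on the order of $N^2$ nogoods. Conservative consistencies avoid this expense and leave the remaining work to search. We determine the worst-case price of this exchange, up to polylogarithmic factors in the exponent, for all memory budgets $S$ from linear to quadratic.

Every network of bounded arity that is wiped out by strong path, dual or 2-singleton arc consistency can be refuted with $O(S)$ stored nogoods in time $2^{O((N^2/S)\log N)}$. Conversely, there are binary networks with $O(N)$ constraints and domains of size at most 6 that are wiped out by strong path consistency, but for which every refutation by nogood resolution with $S$ stored nogoods has length $2^{\Omega(N^2/(S\log^{13}N))}$. This lower bound allows generalized nogoods of any size and any policy for forgetting them, but no new variables. Both bounds extend to each fixed order $k\ge2$, in particular to strong $(k+1)$-consistency, with $N^2/S$ replaced by $(N^k/S)^{1/(k-1)}$.

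## 1. Introduction

A solver for the *constraint satisfaction problem* has two ways of making progress on a *constraint network* (CN). It can infer a nogood and record it, which costs memory. It can also branch, which costs time.

*Second-order* consistencies, which identify inconsistent pairs of values, make this choice acute. Lecoutre, Cardon, and Vion (2011) compared four of them: path consistency (PC), 3-consistency (3C), dual consistency (DC) and 2-singleton arc consistency (2SAC). They point out a practical obstacle common to all four: a sparse network may become complete. The usual remedy is to be *conservative*, that is, to record nogoods only on existing constraints (Debruyne, 1999). Conservative consistencies filter less, but this does not tell us whether a little search, or a few well-chosen additional constraints, could make up the difference.

In this paper, we answer that question quantitatively. Consider CNs of bounded arity with $N$ values that are wiped out by the strong form of any one of the four consistencies. Let $T$ be the worst-case length of a shortest refutation by nogood resolution that stores at most $S$ nogoods at a time. We show that, from linear to quadratic memory,

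$$S\cdot\log T=N^2\qquad\text{up to polylogarithmic factors in }N.$$

For consistencies of fixed order $k$, the law is $S\cdot(\log T)^{k-1}=N^k$. One side is achieved by a deterministic algorithm. The other is witnessed, for all budgets at once, by one family of sparse binary CNs. Thus polynomial-length refutations may need nearly all of the quadratic memory of path consistency. With memory $N^{3/2}$, the optimal length is $2^{N^{1/2+o(1)}}$. Maintaining a conservative second-order consistency may take $2^{N^{1-o(1)}}$ search nodes where strong dual consistency takes none.

Several lines of work are related. Berkholz (2013, 2014) bounds the time and propagation depth of $k$-consistency, without a memory restriction. Dechter and El Fattah (2001) trade time for space using separators of the constraint graph. In proof complexity, Ben-Sasson and Nordström (2011) obtain strong trade-offs for sublinear memory. For superlinear memory, the closest results are those of Beame, Beck, and Impagliazzo (2016) and Beck, Nordström, and Tang (2013), where the penalty is superpolynomial but far from exponential. Berkholz and Nordström (2016) obtain large memory bounds by restricting the width of refutations, for formulas that are themselves correspondingly large. None of these works determines the trade-off curve of a consistency.

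Our algorithm interleaves propagation with the branching rule and counting argument of the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001). For pairs, this rule is close to the container method of Kleitman and Winston (1982). Our lower bound projects a refutation onto a pebbling formula, as Ben-Sasson and Nordström do, after a random restriction has thinned out the memory, as in the work of Beame et al. The design of the networks was suggested by private circuits (Ishai, Sahai, & Wagner, 2003) and by the pointer formulas of Göös, Maystre, Risse, and Sokolov (2025). The new ingredient is a gadget of size about $m$ whose single bit of information can be propagated at order $k$, yet takes about $m^k$ nogoods to record.

Section 2 gives the background and states the main theorem. Section 3 builds the hard networks, and Section 4 proves the lower bound. Section 5 presents the algorithm. Section 6 draws the consequences for conservative consistencies.

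## 2. Technical Background

Throughout, $k\ge2$ is fixed and arities are bounded by a constant. Hidden constants depend only on these two parameters. Logarithms are in base 2.

### 2.1 Constraint Networks and Consistencies

A CN $P$ has finitely many variables $x$, each with a finite domain $\mathrm{dom}(x)$, and constraints that forbid tuples on their scopes. A *value* of $P$ is a pair $(x,a)$ with $a\in\mathrm{dom}(x)$. An *instantiation* is a set of values on distinct variables. It is *locally consistent* if it violates no constraint. A CN is *strongly $(k+1)$-consistent* if every locally consistent instantiation of size at most $k$ has a locally consistent extension to any further variable.

We write sPC, s3C, sDC and s2SAC for the four second-order consistencies combined with generalized arc consistency (GAC). The strongest is s2SAC, which discards a pair of values when assigning both and enforcing GAC empties a domain. On binary CNs, the other three coincide with strong 3-consistency (Lecoutre et al., 2011, Section 4). A consistency *wipes out* $P$ if enforcing it empties a domain. The next definition covers all these cases.

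**Definition 1** ($k$-Refutable Network). *Let $\mathcal N$ be a set of instantiations of size at most $k$. An instantiation is $\mathcal N$-forbidden if it violates a constraint of $P$ or includes a member of $\mathcal N$.*

*An instantiation $I$ fails under $\mathcal N$ if, after assigning $I$, repeated use of the following rule empties a domain. Choose a set $Y$ of variables that is a scope or has size at most $k$. Delete $(x,a)$, where $x\in Y$, if every instantiation of $Y$ from the current domains that contains $(x,a)$ is $\mathcal N$-forbidden.*

*$P$ is $k$-refutable if there are instantiations $I_1,\dots,I_m=\emptyset$ of size at most $k$, each of which fails under the set of its predecessors.*

**Observation 1.** *A CN wiped out by strong $(k+1)$-consistency is $k$-refutable. A CN wiped out by sPC, s3C, sDC or s2SAC is 2-refutable.*

*Proof.* List the instantiations in the order in which they are discarded. If $I$ has no locally consistent extension to $x$, the rule deletes every value of $x$ once $I$ is assigned. GAC on an original, tightened or new binary constraint, or on any other original constraint, is also a special case of the rule. Once a domain is empty, $\emptyset$ fails. □

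### 2.2 Refutations

We represent generalized nogoods (Katsirelos & Bacchus, 2005) as clauses. A *clause* is a set $C$ of values, and asserts that every solution contains a member of $C$. The standard nogood $I$ is the clause

$$\mathrm{cl}(I)=\{(x,b)\mid (x,a)\in I,\ b\in\mathrm{dom}(x),\ b\ne a\}.$$

We abbreviate $\mathrm{cl}(\{(x,a)\})$ to $\mathrm{cl}(x,a)$. The *axioms* of $P$ are the clauses $\mathrm{cl}(I)$ for the tuples $I$ forbidden by its constraints.

**Definition 2** (Refutation). *A refutation of $P$ starts with an empty memory, performs erasures and inferences, and ends by inferring the empty clause. An inference on a variable $x$ adds a clause $C$ to the memory. It is allowed if, for every value $(x,a)\notin C$, some stored clause or axiom is a subset of $C\cup\mathrm{cl}(x,a)$. The length of the refutation is its number of inferences. Its memory is the largest number of clauses stored at once.*

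Axioms are available for free, and a stored clause counts for one whatever its size. The rule allows weakening, and it allows inferring any clause that contains a whole domain. It simulates propositional resolution on the direct encoding step by step: translate the literal $x=a$ as $\{(x,a)\}$ and its negation as $\mathrm{cl}(x,a)$. It does not allow new variables or symmetry breaking.

**Theorem 1.** *Let $W=(N^k/S)^{1/(k-1)}$.*

(a) *There is a constant $c$ such that, for $cN\le S\le N^k$, every $k$-refutable CN of bounded arity with at most $N$ values has a refutation of memory at most $S$ and length $2^{O(W\log N)}$. A deterministic algorithm detects its unsatisfiability in time $2^{O(W\log N)}$, using $O(S)$ words in addition to the input.*

(b) *For every sufficiently large $N$, there is a binary CN $P_N$ with at most $N$ values, $O(N)$ constraints and domains of size at most $\max(6,k+2)$ that is wiped out by strong $(k+1)$-consistency. For all $N\le S\le N^k$, every refutation of $P_N$ of memory at most $S$ has length $2^{\Omega(W/\log^{13}N)}$.*

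### 2.3 Pebbling Formulas

Let $G$ be a directed acyclic graph (DAG) with one sink. Its *pebbling formula* has a Boolean variable $p_g$ for each vertex $g$. For each $g$, one clause says that $p_g$ holds if $p_{g'}$ holds for all immediate predecessors $g'$ of $g$. A last clause says that the variable of the sink is false. Our lower bound uses the following known result.

**Theorem 2** (Gilbert & Tarjan, 1978; Ben-Sasson, 2009). *For every sufficiently large $R$, there is a single-sink DAG with at most $R$ vertices and in-degree at most 2 such that every resolution refutation of its pebbling formula, with or without weakening, has a memory state that mentions $\Omega(R/\log R)$ distinct variables.*

We need a version with variables on edges. Let $D=(V,E)$ be a DAG with a distinguished *root*, whose only incident edge is a leaving edge $e_0$. Give each edge $e$ a Boolean variable $y_e$. The *flow condition* at the root is $y_{e_0}=1$. At any other vertex, it says that if some entering edge has value 1, then so does some leaving edge.

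**Proposition 1.** *For every sufficiently large $R$, there is such a DAG $D_R$, with $O(R)$ vertices and total degree at most 3, that has the following property. Let $F_0\equiv1,F_1,\dots,F_m\equiv0$ be Boolean functions of $y$, each implied by the previous one together with at most 6 flow conditions. Then some $F_\tau$ depends on $\Omega(R/\log R)$ variables.*

*Proof.* Take $G$ from Theorem 2. For a vertex $g$ with successors $g_1,\dots,g_q$, $q\ge1$, create a path $g^{(1)}\to\dots\to g^{(q)}\to g^+$ and the edges $g_j^+\to g^{(j)}$. For the sink $g$, create just $g^+$ and the edge $e_0$ from the root to $g^+$. The result is acyclic and has the stated size and degree.

Substitute $\neg p_g$ for $y_e$ whenever the head of $e$ is $g^+$ or some $g^{(j)}$. Each flow condition becomes a tautology or a pebbling clause. Suppose that each $F_\tau$ depends on at most $s$ variables. This remains true after substitution. Write each function in conjunctive normal form over the variables on which it depends. Resolution with weakening derives every consequence of a set of clauses without using variables other than those of the premises and the conclusion. So it passes from each function to the next with at most $2s+18$ variables in memory. Theorem 2 gives $s=\Omega(R/\log R)$. □

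## 3. Networks with Travelling Tokens

Our networks say that $k$ tokens travel together through an acyclic graph and never stop. Each token carries its own $\ell$-bit label, which it may change on the way. Describing the moves takes about $k2^\ell$ values per location. Recording that the tokens are not all at one location takes about $2^{k\ell}$ nogoods.

### 3.1 Components

Fix $N$, and put

$$\gamma=\frac1{8k^2(k+2)},\qquad t=\left\lceil\frac{k\log N}{\gamma}\right\rceil .$$

For $1\le\ell\le\log N$, we define a CN $Q(R,\ell)$ on top of $D_R$.

Each edge $e$ carries $4t$ *layers*, numbered from its tail to its head. Each layer contains $8t$ *units*. The *successors* of a unit in layer $j<4t$ are the units of layer $j+1$. The successors of a unit in the last layer are the units in the first layers of the edges leaving the head of $e$.

A unit with successors $B_1,\dots,B_m$ is a chain of *cells* $c_1\to\dots\to c_m$. Its *entry* is $c_1$, and each $c_p$ also has an arc to the entry of $B_p$. A unit without successors is a single cell with no leaving arc. The cells form a DAG of out-degree at most 2. Let $\mathrm{out}(c)$ be the set of out-neighbours of $c$. Let $c_0$ be the entry of a fixed unit in the first layer of $e_0$.

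A *label* is a string $u\in\{0,1\}^\ell$. At a cell of layer $j$, $\mathrm{flip}(u)$ denotes $u$ with bit $\min(j,\ell)$ inverted. For each cell $c$, *token* $i\in1..k$ and label $u$, there are variables $Z_c$ and $X_{c,i,u}$ with domains

$$\mathrm{dom}(Z_c)=\{\mathsf{stop}_1,\dots,\mathsf{stop}_k\}\cup\mathrm{out}(c),$$

$$\mathrm{dom}(X_{c,i,u})=\{\mathsf{absent},\mathsf{halt}\}\cup\big(\mathrm{out}(c)\times\{u,\mathrm{flip}(u)\}\big).$$

The constraints are the following.

- **(C1)** If $X_{c,i,u}=(c',u')$, then $Z_c=c'$. If $X_{c,i,u}=\mathsf{halt}$, then $Z_c=\mathsf{stop}_j$ for some $j\ne i$.
- **(C2)** If $X_{c,i,u}=(c',u')$, then $X_{c',i,u'}\ne\mathsf{absent}$.
- **(C3)** $X_{c_0,i,0^\ell}\ne\mathsf{absent}$ for each $i$.

(C1) and (C2) are binary, and (C3) is unary. The CN has $O(Rt^32^\ell)$ values, and its number of constraints is linear in its number of values.

### 3.2 The Network $P_N$

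Let $R_0$ be a sufficiently large constant. For each power of two $R$ with $R_0\le R\le N/\log^5N$, take a component $Q(R,\ell)$, where $\ell$ is the largest integer for which it has at most $N/(2\log N)$ values. For large $N$ we have $1\le\ell\le\log N$ and

$$2^\ell=\Omega\!\left(\frac N{R\log^4N}\right).\tag{1}$$

Number the components. Give the $j$th a variable $s_j$ with domain $\{\mathsf{on},\mathsf{next},\mathsf{off}\}$, omitting $\mathsf{off}$ for the first component and $\mathsf{next}$ for the last. Add the constraints "$s_j=\mathsf{next}$ implies $s_{j+1}\ne\mathsf{off}$". Make the constraints (C3) of component $j$ conditional on $s_j=\mathsf{on}$. The result is $P_N$. It is binary, and has the size and domain bounds of Theorem 1(b).

**Proposition 2.** *Strong $(k+1)$-consistency wipes out $P_N$.*

*Proof.* Otherwise, enforcing it yields a strongly $(k+1)$-consistent CN with nonempty domains. We work in that CN. A *convoy* at $c$ is a locally consistent instantiation of variables $X_{c,1,u_1},\dots,X_{c,k,u_k}$ in which none is $\mathsf{absent}$.

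Moving along $s_1,s_2,\dots$, we find a locally consistent value $(s_j,\mathsf{on})$. Extending it $k$ times gives a convoy at the cell $c_0$ of component $j$.

Given a convoy at $c$, extend it to $Z_c$. The value $\mathsf{stop}_i$ is impossible, since token $i$ could neither halt nor move. So $Z_c=c'$, and each $X_{c,i,u_i}$ has a value $(c',u_i')$. Drop $Z_c$. For $i=1,\dots,k$ in turn, extend to $X_{c',i,u_i'}$ and then drop $X_{c,i,u_i}$. By (C2), this gives a convoy at $c'$. We obtain an infinite path in a finite DAG, a contradiction. □

## 4. A Lower Bound on Refutations

We now prove Theorem 1(b). Until the final step, we work in one component $Q(R,\ell)$ of $P_N$. "Vertex" and "edge" refer to $D_R$, and distances ignore orientation.

### 4.1 A Random Restriction

We draw a partial instantiation $\omega$. All random choices below are independent.

*Labels.* For each token $i$ and non-root vertex $v$, draw a uniform label $\lambda_{v,i}$. At the root, use $0^\ell$. For a cell $c$ in layer $j$ of an edge $(v,w)$, let $\lambda_i(c)$ take its first $\min(j-1,\ell)$ bits from $\lambda_{w,i}$ and the others from $\lambda_{v,i}$. Since $4t>\ell$, every arc $c\to c'$ satisfies $\lambda_i(c')\in\{\lambda_i(c),\mathrm{flip}(\lambda_i(c))\}$. Outside $e_0$, each $\lambda_i(c)$ is uniform.

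*Types.* Each unit is *live* with probability $1/2$. Otherwise it is *dead* and receives a uniform *type* in $1..k$. Cells inherit the status of their unit.

*Live cells.* Set $X_{c,i,u}=\mathsf{absent}$ for all $i$ and all $u\ne\lambda_i(c)$. The other variables of $c$ remain free.

*Dead cells.* For a cell $c$ of type $i$, draw a uniform *proposal* in $\mathrm{dom}(Z_c)$ and a uniform bit.

- Give $Z_c$ the proposed value if it is a cell of type $i$, or $\mathsf{stop}_j$ with $j\ne i$. Otherwise give it $\mathsf{stop}_j$ for the least $j\ne i$.
- Set all variables $X_{c,i',u}$ with $i'\ne i$ to $\mathsf{absent}$.
- If $Z_c$ is a stop value, set every $X_{c,i,u}$ to $\mathsf{halt}$. Otherwise set every $X_{c,i,u}$ to $(Z_c,u)$ or to $(Z_c,\mathrm{flip}(u))$, according to the bit.

The constraints (C1) and (C2) are satisfied whenever their cell $c$ is dead. Moreover, *a dead cell never sends a token to a live cell*.

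Call $\omega$ *good* if $c_0$ is live and every layer has at least $2t$ live units. By Hoeffding's inequality, a layer has fewer with probability at most $\exp(-t)$. There are at most $N$ layers, so

$$\Pr[\omega\text{ is good}]\ge\tfrac12-N\exp(-t)\ge\tfrac13.\tag{2}$$

Consider a value of a variable of the cell $c$. Its *anchor* consists of the unit of $c$ and, if the value is $c'$ or $(c',u')$, the unit of $c'$.

**Observation 2.** *For each value, there is an event of probability at least $\gamma$ that puts the value in $\omega$ and depends only on the types, proposals and bits of its anchor.*

*Proof.* For $(X_{c,i,u},\mathsf{absent})$, prescribe a type other than $i$. For any other value, it suffices to prescribe the types of at most two units, the proposal at $c$ and the bit at $c$. □

A clause *survives* if it contains no value of $\omega$. The *star* of a vertex $v$ consists of the variables on the edges incident to $v$.

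**Definition 3** (Hot Vertex). *A vertex $v$ is hot for a surviving clause $C$ if one of the following holds, and cold otherwise.*

- **(H0)** *$v$ is an endpoint of $e_0$.*
- **(H1)** *$C$ contains $t$ values in the star of $v$ with pairwise disjoint anchors.*
- **(H2)** *For every token $i$, $C$ contains a value $(X_{c,i,u},\mathsf{absent})$ in the star of $v$ with $c$ live.*

We write $\mathrm{hot}(C)$ for the set of hot vertices. It is monotone in $C$.

**Proposition 3.** *Fix a clause $C$ and a set $U$ of $h$ vertices at pairwise distance at least 4, none of them an endpoint of $e_0$. The probability that $C$ survives and $U\subseteq\mathrm{hot}(C)$ is at most $(t/2^\ell)^{kh}$.*

*Proof.* For each $v\in U$, we give an event $E_v$ that must occur if $C$ survives and $v$ is hot. Note that (H1) does not depend on $\omega$.

If (H1) holds, fix $t$ values that witness it. Let $E_v$ say that none of their events from Observation 2 occurs. Its probability is at most $(1-\gamma)^t\le N^{-k}\le 2^{-k\ell}$.

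If (H1) fails, then fewer than $t$ units of the star carry an $\mathsf{absent}$ value of $C$, because these values have one-unit anchors. For each token $i$, fix one value $(X_{c,i,u},\mathsf{absent})\in C$ in each unit of the star that has such a value. If $C$ survives and that unit is live, then $u=\lambda_i(c)$. Let $E_v$ say that, for every $i$, this equality holds for one of the fixed values. Labels of different tokens are independent, so $\Pr[E_v]\le(t/2^\ell)^k$.

In both cases, $E_v$ depends only on choices made at $v$, at its neighbours, and on edges incident to these vertices. These sets of choices are disjoint for distinct $v\in U$. Hence the events are independent. □

### 4.2 Results on Local Solutions

Fix a good $\omega$. We show that a clause carries no information about the flow at its cold vertices.

The *constraints of the star* of $v$ are those lying within one edge incident to $v$, and those (C2) leading from an edge entering $v$ to an edge leaving $v$. Every constraint belongs to a star.

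Token $i$ is *present* at $c$ if some $X_{c,i,u}$ is not $\mathsf{absent}$. A unit is *full* if all $k$ tokens are present at its entry. In an instantiation that agrees with $\omega$, a full unit is live, and its tokens have the labels $\lambda_i$.

**Definition 4** (Local Solution). *A local solution for a clause $C$ on a set $U$ of vertices is an instantiation of the stars of $U$ that agrees with $\omega$, satisfies the constraints of these stars, and contains no value of $C$. It realizes $y\in\{0,1\}^E$ if, for every edge $e$ incident to $U$ and every layer of $e$, the layer has a full unit exactly when $y_e=1$.*

*The clause $C$ is open at $y$ if it survives, has a local solution on each single vertex, and has a local solution on $\mathrm{hot}(C)$ that realizes $y$.*

Three facts follow from the definition.

1. A subset of a clause open at $y$ is open at $y$.
2. Whether $C$ is open at $y$ depends only on the edges incident to $\mathrm{hot}(C)$.
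3. No axiom is open. Indeed, a local solution for $\mathrm{cl}(I)$ on a star containing the relevant constraint would include the forbidden tuple $I$.

We use two tools. First, if $v$ is cold for $C$, take a maximal family of values of $C$ in its star with pairwise disjoint anchors, and *mark* the units of those anchors. Fewer than $2t$ units are marked. Every value of $C$ in the star has a marked unit in its anchor.

Second, let $B$ be a live unit and let its $p$th successor $B'$ be live. To *route $B$ to $B'$*, follow the path through the cells $c_1,\dots,c_p$ of $B$ to the entry of $B'$. For each arc $c\to c'$ of this path and each token $i$, set $Z_c=c'$ and $X_{c,i,\lambda_i(c)}=(c',\lambda_i(c'))$. This makes $B$ full, makes nothing absent, and uses only values anchored within $\{B,B'\}$. The modified cells satisfy (C1). They also satisfy (C2), provided $B'$ is full.

**Proposition 4.** *Let $v$ be cold for $C$, and suppose that $C$ has a local solution on $\{v\}$. If $y$ satisfies the flow conditions at $v$ and its neighbours, then $C$ has a local solution on $\{v\}$ that realizes $y$.*

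*Proof.* Start from any local solution, and take a token $i$ for which (H2) fails. Make $i$ absent from all live cells of the star. This uses no value of $C$ and preserves (C1). It preserves (C2), because dead cells send nothing to live cells. There is no constraint (C3) in the star. Now no unit is full.

Choose a live unmarked unit in every layer of $D_R$. This is possible because $\omega$ is good. For each edge $e$ incident to $v$ with $y_e=1$, route the chosen unit of each layer to the chosen unit of the next layer. After the last layer, use the first layer of an edge $e'$ that leaves the head of $e$ and has $y_{e'}=1$. Such an edge exists by the flow condition at that head.

Each target unit is either routed itself, and hence full, or lies outside the star. So all constraints of the star hold. Only unmarked units were used, so no value of $C$ was introduced. Full units now occur exactly in the layers required by $y$. □

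The same construction gives the following.

**Observation 3.** *If $y$ satisfies the flow conditions at the endpoints of $e_0$ and their neighbours, then the empty clause is open at $y$.*

*Proof.* Make all tokens absent from live cells, and give their $Z$ variables the value $\mathsf{stop}_1$. This is a local solution on every vertex not incident to $e_0$. On the star of the head of $e_0$, which includes the star of the root, route as in Proposition 4, choosing the unit of $c_0$ in its layer. This realizes $y$. It also satisfies (C3), since $y_{e_0}=1$ and $\lambda_i(c_0)=0^\ell$. □

**Proposition 5.** *Let $C$ be open at $y$, and let $y$ satisfy the flow conditions at the vertices of $U$ and their neighbours. Then $C$ has a local solution on $U^*=\mathrm{hot}(C)\cup U$ that realizes $y$.*

*Proof.* For every $v\in U^*$, choose a local solution $\alpha_v$ on $\{v\}$ that realizes $y$. For hot vertices, take the restrictions of a single local solution on $\mathrm{hot}(C)$. For cold ones, use Proposition 4.

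We combine them edge by edge. If an edge has one endpoint in $U^*$, use the solution of that endpoint. If both endpoints are hot, their solutions agree on the edge. This covers $e_0$.

It remains to treat an edge $e=(v,w)$ with both endpoints in $U^*$, at least one of them cold. Mark the units for a cold endpoint. Among the $2t$ pairs of layers $(1,2),(3,4),\dots$ of $e$, some pair $(j,j+1)$ has no marked unit. Hence $C$ contains no value of any variable in layer $j$.

Use $\alpha_v$ before layer $j$ and $\alpha_w$ after it. In layer $j$, dead units follow $\omega$. At the entry of each live unit $B$, keep present exactly the tokens that are present under $\alpha_v$, and proceed as follows.

- If some token $i$ is missing, let the present tokens halt and set the $Z$ variable of the entry to $\mathsf{stop}_i$.
- Otherwise $B$ is full, so $y_e=1$. Then $\alpha_w$ has a full unit $B'$ in layer $j+1$, and we route $B$ to $B'$.

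All other live cells of layer $j$ receive no token and the value $\mathsf{stop}_1$. The constraints within $e$ hold, and its layers have full units exactly when $y_e=1$.

Finally, consider a constraint from an edge entering $v\in U^*$ to an edge leaving $v$. Its satisfaction depends only on the last layer of the first edge, and on which variables are absent at the entries of the first layer of the second. Both are as in $\alpha_v$, so the constraint holds. □

### 4.3 Results on Refutations

Fix a refutation of $Q(R,\ell)$ of length $T$. Let $M_\tau$ be its memory just after the $\tau$th inference, and let $M_0=\emptyset$.

**Proposition 6.** *For every good $\omega$, there is a $\tau\in1..T$ such that $\Omega(R/\log R)$ vertices are hot for some surviving clause of $M_\tau$.*

*Proof.* Let $F_\tau(y)=1$ if no clause of $M_\tau$ is open at $y$, and $F_\tau(y)=0$ otherwise. Then $F_0\equiv1$. The number of variables on which $F_\tau$ depends is at most three times the number of vertices hot for surviving clauses of $M_\tau$. Put $F_{T+1}\equiv0$. It suffices to check the hypothesis of Proposition 1.

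Suppose that the $\tau$th inference derives $C$ on the variable $x$. Let $U$ consist of the endpoints of the edge that carries $x$. Together with their neighbours, these are at most 6 vertices. Let $y$ satisfy their flow conditions and $F_{\tau-1}$, and suppose that $C$ is open at $y$.

Take $\alpha$ from Proposition 5, and let $a$ be its value for $x$. Then $(x,a)\notin C$. We claim that $C'=C\cup\mathrm{cl}(x,a)$ is open at $y$. It survives because $\alpha$ agrees with $\omega$. It coincides with $C$ on the star of every vertex outside $U$, so $\mathrm{hot}(C')\subseteq\mathrm{hot}(C)\cup U$. The required local solutions are therefore restrictions of $\alpha$ or, on single vertices outside $U$, those of $C$.

By Definition 2, $C'$ includes an axiom or a clause of $M_{\tau-1}$. That clause is open at $y$, which is impossible. So $C$ is not open at $y$, and $F_\tau(y)=1$.

The step from $F_T$ to $F_{T+1}$ is Observation 3. □

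**Proposition 7.** *There are constants $c_1,c_2>0$ such that, with $h=\lceil c_2R/\log R\rceil$, the following holds. If the refutation has memory at most $S$, where*

$$h\le S\le \frac{c_1R\,2^{k\ell}}{t^k\log^2R},$$

*then $T\ge2^h/3$.*

*Proof.* A ball of radius 3 in $D_R$ has at most 22 vertices. So, for suitable $c_2$ and $R_0$, we can select greedily from the vertices of Proposition 6 a set $U$ of size $h$ as in Proposition 3. For each $v\in U$, choose a surviving clause of $M_\tau$ for which $v$ is hot. The union of these at most $h$ clauses survives, and all of $U$ is hot for it.

There are $T$ choices of $\tau$. For each, there are at most $(3S/h)^h$ subsets of $M_\tau$ of size at most $h$, and at most $(3|V|/h)^h$ choices of $U$. These ranges do not depend on $\omega$. By (2), Proposition 3 and a union bound,

$$\frac13\le T\left(\frac{9\,S\,|V|\,t^k}{h^2\,2^{k\ell}}\right)^{h}.$$

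Since $|V|=O(R)$, the base is at most $1/2$ when $c_1$ is small enough. □

*Proof of Theorem 1(b).* By Section 3, only the length bound remains. Take a refutation of $P_N$ of length $T$ and memory at most $S$.

We first extract a refutation of any given component $j$. Set $s_j=\mathsf{on}$, the earlier selectors to $\mathsf{next}$ and the later ones to $\mathsf{off}$. In the other components, set every $X$ to $\mathsf{absent}$ and every $Z$ to $\mathsf{stop}_1$. This instantiation violates no constraint. Discard the clauses that contain one of its values. From the remaining clauses, remove all values of instantiated variables. The remaining axioms become axioms of the component. An inference on an instantiated variable becomes a weakening, and other inferences stay valid. Neither length nor memory increases.

Next, $T\ge2$, because every axiom of $P_N$ contains values of two variables. Let $\varepsilon>0$ be a small constant. If $\varepsilon W/\log^{12}N<2R_0$, then $T\ge2$ already gives the bound.

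Otherwise, let $R$ be the largest power of two not exceeding $\varepsilon W/\log^{12}N$. Since $W\le N$, there is a component with this parameter. By (1) and $t=O(\log N)$,

$$\frac{R\,2^{k\ell}}{t^k\log^2R}
=\Omega\!\left(\frac{N^k}{R^{k-1}\log^{5k+2}N}\right)
=\Omega\!\left(\frac{S}{\varepsilon^{k-1}}\right),$$

where we used $W^{k-1}=N^k/S$ and $12(k-1)\ge5k+2$. Also $S\ge N\ge h$. For small $\varepsilon$, Proposition 7 applies, and

$$\log T\ge\max(1,h-2)\ge h/3=\Omega(W/\log^{13}N).\qquad\square$$

## 5. An Algorithm to Trade Nogoods for Decisions

The idea is simplest for $k=2$. We record inconsistent pairs until some value occurs in $\Delta$ of them, and then branch on that value. Rejecting it makes those pairs useless. Accepting it deletes $\Delta$ other values, which can happen only $N/\Delta$ times along a branch.

In general, let $P$ have at most $N$ values, and fix an integer $1\le\Delta\le N$. A *store* $\mathcal N$ is a set of instantiations of size at most $k$, none of which includes another. We write $\mathcal N+\mathcal F$ for the inclusion-minimal members of $\mathcal N\cup\mathcal F$. For $1\le|H|<s\le k$, the pair $(s,H)$ is *overloaded* if at least $\Delta^{s-|H|}$ members of size $s$ include $H$. Algorithm 1 is first called with $\mathcal N=\emptyset$.

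**Algorithm 1:** explore(𝒩): Boolean

```
 1  while ∅ ∉ 𝒩 do
 2      if some pair is overloaded then
 3          choose such a pair (s,H), with s minimum and then |H| maximum
 4          ℱ ← { J \ H : J ∈ 𝒩, |J| = s, H ⊂ J }
 5          if explore(𝒩 + ℱ) then return true      // suppose that H holds
 6          𝒩 ← 𝒩 + {H}                             // H is now a nogood
 7      else if some I with |I| ≤ k includes no member of 𝒩
                and fails under 𝒩 then
 8          𝒩 ← 𝒩 + {I}
 9      else return true
10  return false
```

**Proposition 8.** *If $P$ is $k$-refutable, Algorithm 1 returns false.*

*Proof.* Termination follows from Proposition 9 below. Suppose that Line 9 is reached, and let $I_1,\dots,I_m=\emptyset$ be as in Definition 1. If each of $I_1,\dots,I_{j-1}$ includes a member of $\mathcal N$, then $I_j$ fails under $\mathcal N$. Since the test at Line 7 was negative, $I_j$ includes a member too. By induction $\emptyset\in\mathcal N$, contradicting Line 1. □

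A *branch* is a sequence of stores starting from $\emptyset$, each obtained from the previous one at Line 5, 6 or 8. The following analysis adapts that of Impagliazzo et al. (2001) to nogoods that keep arriving through propagation.

**Proposition 9.** *Along any branch, at most $A=3^kN\Delta^{k-1}$ instantiations are added, and at most $\delta=3^{k-1}N/\Delta$ steps are recursive calls.*

*Proof.* An added instantiation includes no current member. At Line 8 this is tested. At Lines 5 and 6, it is a proper subset of a member. So every added instantiation really enters the store.

We claim that a nonempty instantiation $G$ is always included in at most $2\Delta^{i-|G|}$ members of size $i>|G|$. By the minimality of $s$, sets of size $i$ are added only when no pair $(i,\cdot)$ is overloaded. So the count is below $\Delta^{i-|G|}$ before such an addition. Lines 6 and 8 increase it by at most one. At Line 5 we have $i=s-|H|$. If some member of $\mathcal F$ includes $G$, then $G$ is disjoint from $H$, and $(s,H\cup G)$ is not overloaded by the maximality of $|H|$. Hence fewer than $\Delta^{i-|G|}$ members of $\mathcal F$ include $G$. This proves the claim.

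Adding $\emptyset$ ends the branch, so consider the part before that step. Let $a_i$ count the additions of size $i\ge1$. By the claim, a store has at most $2N\Delta^{i-1}$ members of size $i$. A member leaves only when a proper subset is added, and an added set of size $j$ expels at most $2\Delta^{i-j}$ members of size $i$. Therefore

$$a_i\le2N\Delta^{i-1}+\sum_{1\le j<i}2a_j\Delta^{i-j}.$$

Induction gives $a_i\le2\cdot3^{i-1}N\Delta^{i-1}$. Summing, and adding one for $\emptyset$, gives the bound $A$.

Each recursive call adds at least $\Delta^i$ sets of some size $i\in1..k-1$. So there are at most $\sum_{i<k}a_i/\Delta^i\le\delta$ such calls. □

To turn an execution into a refutation, we express propagation by inferences.

**Proposition 10.** *Let $K$ be a clause and $\mathcal N$ a set of instantiations of size at most $k$. Suppose that the memory holds a subset of $K\cup\mathrm{cl}(J)$ for each $J\in\mathcal N$. If $I$ fails under $\mathcal N$, then $K'=K\cup\mathrm{cl}(I)$ can be derived with $N^{O(1)}$ inferences and $O(N)$ additional clauses.*

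*Proof.* We store $K'\cup\mathrm{cl}(x,a)$ for each value $(x,a)$ that has left the current domains. If the value left because $I$ was assigned, this clause contains the whole domain of $x$ and is inferred at once.

Suppose that $(x,a)$ is deleted using $Y$. Every instantiation $J$ of $Y$ containing $(x,a)$ either uses a value that has already left or is $\mathcal N$-forbidden. In both cases, $K'\cup\mathrm{cl}(J)$ includes a stored clause or an axiom. A depth-first enumeration of $Y\setminus\{x\}$, with one inference per node, derives $K'\cup\mathrm{cl}(x,a)$. As $|Y|$ is bounded, this takes $N^{O(1)}$ inferences and $O(N)$ temporary clauses.

When a domain is empty, one inference on its variable gives $K'$. □

**Proposition 11.** *Algorithm 1 runs in time $N^{O(1)}2^{O((N/\Delta)\log(2\Delta))}$ and uses $O(N\Delta^{k-1})$ words in addition to the input. If it returns false, then $P$ has a refutation whose length and memory satisfy these respective bounds.*

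*Proof.* A maximal branch has at most $A$ steps, and is determined by the positions of its at most $\delta$ recursive calls. So there are at most $(3A/\delta)^\delta=(9\Delta^k)^\delta$ of them. Each step takes polynomial time by enumeration, with $O(N)$ working words. Stores are restored from a trail, which has $O(A)$ entries by Proposition 9.

For the refutation, let $K$ be the union of the clauses $\mathrm{cl}(H)$ over the pending calls at Line 5. For each $J$ added on the current branch, we keep a subset of $K\cup\mathrm{cl}(J)$ in memory.

- At Line 8, use Proposition 10 and erase the auxiliary clauses.
- On entering a call at Line 5, $K$ grows by $\mathrm{cl}(H)$, so the clause kept for $J$ also serves for $J\setminus H$.
- When that call returns false, its clause for $\emptyset$ is a subset of $K\cup\mathrm{cl}(H)$, for the caller's $K$. Keep it for $H$, and erase the other clauses created during the call.

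The memory is $A+O(N)$. In the outermost call $K=\emptyset$, so returning false yields the empty clause. □

*Proof of Theorem 1(a).* Let $cN\Delta^{k-1}$, with $c\ge1$, bound the memory in Proposition 11. Take $\Delta=\lfloor(S/(cN))^{1/(k-1)}\rfloor$. Then $1\le\Delta\le N$ and $N/\Delta=O(W)$. Apply Propositions 8 and 11. □

Algorithm 1 returns false only on unsatisfiable CNs. It therefore decides satisfiability, within the same bounds, on every class of bounded-arity CNs decided by strong $(k+1)$-consistency or, for $k=2$, by s2SAC.

## 6. Results on Conservative Consistencies

Let $k=2$. The conservative variant sC2SAC enforces GAC and applies the 2SAC test only to pairs of variables joined by a constraint. On binary CNs, it is at least as strong as singleton arc consistency, partial path consistency, and the conservative variants of PC, 3C and DC (Lecoutre et al., 2011, Propositions 22 and 27). It remains much weaker than sDC even when helped by search and by additional constraints.

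**Corollary 1.** *Let $N\le S\le N^2$. Consider a backtracking search on $P_N$ that branches on $x=a$ versus $x\ne a$ in any order, maintains sC2SAC or a weaker consistency, and may insert up to $S$ initially universal binary constraints along each branch. It visits at least*

$$N^{-O(1)}\,2^{\Omega(N^2/(S\log^{13}N))}$$

*nodes. In particular, it visits $2^{\Omega(N/\log^{13}N)}$ nodes if it inserts no constraint, whereas sDC wipes out $P_N$ without search.*

*Proof.* Associate with each node the clause $K$ of the values excluded by its decisions. At a leaf, sC2SAC wipes out $P_N$ once these values are removed and the constraints of the branch are inserted. It discards $O(S)$ values and tuples, because domains have bounded size.

For $(x,a)\in K$, the clause $K\cup\mathrm{cl}(x,a)$ contains a whole domain and is inferred at once. Applying Proposition 10 to each discarded instantiation in turn then derives $K$, with polynomial length and memory $O(S)$.

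At an internal node, $K$ follows from the clauses of the two children by one inference. The tree has depth at most $N$. A depth-first traversal thus gives a refutation of memory $O(S)$, with polynomially many inferences per node. If this memory bound is at most $N^2$, apply Theorem 1(b). Otherwise $S=\Omega(N^2)$ and the claim is trivial. □

By the simulation noted after Definition 2, Theorem 1(b) also holds for propositional resolution on the direct encoding of $P_N$. It thus covers resolution-based clause learning on that encoding, with arbitrary restarts and clause deletion.

## 7. Conclusion

We have determined, up to polylogarithmic factors in the exponent, how much search can replace the nogoods of a higher-order consistency. For bounded arity and refutations by nogood resolution, the worst case obeys $S\cdot(\log T)^{k-1}=N^k$ at each fixed order $k$. In particular, sPC, s3C, sDC and s2SAC share one trade-off curve, and no method within this model retains their power with both polynomial time and memory $N^{2-\varepsilon}$.

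These are asymptotic worst-case results, and the constants in the lower bound are large. One perspective is to narrow the logarithmic gap. Another is to test the branching rule of Algorithm 1 experimentally, since its parameter $\Delta$ moves gradually from the memory use of conservative dual consistency to that of full dual consistency.

## References

Beame, P., Beck, C., & Impagliazzo, R. (2016). Time-space trade-offs in resolution: Superpolynomial lower bounds for superlinear space. *SIAM Journal on Computing*, 45(4).

Beck, C., Nordström, J., & Tang, B. (2013). Some trade-off results for polynomial calculus. In *Proceedings of STOC*.

Ben-Sasson, E. (2009). Size-space tradeoffs for resolution. *SIAM Journal on Computing*, 38(6).

Ben-Sasson, E., & Nordström, J. (2011). Understanding space in proof complexity: Separations and trade-offs via substitutions. In *Proceedings of ICS*. arXiv:1008.1789.

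Berkholz, C. (2013). Lower bounds for existential pebble games and k-consistency tests. *Logical Methods in Computer Science*, 9(4). arXiv:1205.0679.

Berkholz, C. (2014). The propagation depth of local consistency. In *Proceedings of CP*. arXiv:1406.4679.

Berkholz, C., & Nordström, J. (2016). Supercritical space-width trade-offs for resolution. In *Proceedings of ICALP*. arXiv:1612.07162.

Debruyne, R. (1999). A strong local consistency for constraint satisfaction. In *Proceedings of ICTAI*.

Dechter, R., & El Fattah, Y. (2001). Topological parameters for time-space tradeoff. *Artificial Intelligence*, 125.

Gilbert, J. R., & Tarjan, R. E. (1978). Variations of a pebble game on graphs. Technical report STAN-CS-78-661, Stanford University.

Göös, M., Maystre, G., Risse, K., & Sokolov, D. (2025). Supercritical tradeoffs for monotone circuits. In *Proceedings of STOC*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

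Ishai, Y., Sahai, A., & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. In *Proceedings of CRYPTO*.

Katsirelos, G., & Bacchus, F. (2005). Generalized nogoods in CSPs. In *Proceedings of AAAI*.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2).

Lecoutre, C., Cardon, S., & Vion, J. (2011). Second-order consistencies. *Journal of Artificial Intelligence Research*, 40. arXiv:1401.3872.
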